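# Exact Minimization of Noisy Energies Near the Parametric Label Counts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Segmentation and reconstruction problems often come with a known object size, which leads to minimizing a submodular energy under a constraint on label counts. Parametric maxflow solves this NP-hard problem only at counts whose Lagrangian duality gap is zero. This paper asks how quickly the problem becomes difficult as the gap grows, when the unary potentials carry independent noise of density at most $\rho$.

Consider a pairwise submodular energy with a fixed number of labels, on any graph with $N$ vertices and $m$ edges. We solve exactly every count of gap at most $\Gamma$ in expected time $\exp(O((m\rho^2\Gamma^2)^{1/3}))$, times a polynomial in $N$, $\rho$ and the range of the multipliers. The boundary length may be prescribed as well. Suppose further that degrees and potentials are bounded and the noise is Gaussian of any fixed variance. Then, with high probability, polynomial time suffices for every count that lies within $N^{1/4}$ of a parametric count and gives each label a constant fraction of the vertices. Without noise, distance one is already NP-hard.

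We also prove lower bounds, for uniform noise on sparse graphs of unbounded degree. Polynomial time does not extend from gap $m^{-1/2}$ to gap $m^{-1/2+\varepsilon}$ unless NP $\subseteq$ BPP. When both count and boundary length are prescribed, the exponent in our running time is optimal up to a constant factor under randomized Gap-ETH.

## 1 Introduction

Graph cuts minimize submodular energies exactly, but they give no control over the size of the segments. Prescribing the number of pixels with each label makes the problem NP-hard. The standard remedy is to put a price on each label and to vary the prices. This yields optimal labelings for some counts, which we call *parametric*.

This paper studies the counts that are narrowly missed. A count may be close to the parametric ones in energy, meaning that its duality gap is small, or close in the number of pixels. Does either kind of closeness help to solve it exactly? In the worst case neither does. We show that both do when the data terms are noisy.

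**Related Work** The parametric counts of a two-label energy are computed by parametric maxflow [1, 2]. For a general submodular function they are given by the minimum norm base [3]. Optimization under a size constraint is hard even to approximate in the oracle model [4]. Positive results weaken the constraint. The size can be prescribed modulo a constant prime power [5], and planar bisection has an approximation scheme if the balance may be slightly violated [6].

**Counting Constraints in Computer Vision** Our starting point is the work of Lim, Jung and Kohli [7]. In their experiments, parametric maxflow finds between 6% and 28% of the counts. They reach almost all the others by cutting the image into squares and merging the tables of the squares, at the price of optimality. They also propose the *edge counting* problem, in which the boundary length is prescribed. Their later paper [8] maximizes the Lagrangian dual for several statistics at once. We do not use the approximation theorem stated in [7]. The first inequality in its display (6) runs opposite to what the minimality of the block solutions gives.

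**Random Perturbations** We use the smoothed model of Beier and Vöcking [9]. Their analysis, like the isolation lemma [10] and its extension to several near-optimal solutions [11], shows that near ties are rare at the energy scale $1/(\rho N)$.

The results closest to ours concern random integer programs with a *linear* objective and a constant number of constraints. Such programs have small integrality gaps [12], and small gaps give small branch-and-bound trees [13]. Borst, Dadush, Huiberts and Tiwari [14] bound the tree size by $\mathrm{poly}(N)\exp(O(\sqrt{N\Gamma}))$ at gap $\Gamma$. This is polynomial up to $\Gamma\approx\log^2N/N$. Listing near-optimal solutions cannot go further, because there can be $\exp(\Omega(\sqrt{N\Gamma}))$ of them.

**Our Results** We allow arbitrary submodular interactions, and on sparse graphs we move the polynomial range from about $1/N$ to about $1/\sqrt N$. We do not list the near-optimal labelings. We cover them by a few *cells*, on each of which the image falls apart into independent pieces. The merging procedure of [7] is exact on such a decomposition.

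- Theorem 1 solves every constraint of gap at most $\Gamma$ in expected time $e^{O(\tau)}$ times a polynomial, where
$$\tau=\min\left\{(m\rho^2\Gamma^2)^{1/3},\ (N\rho\Gamma)^{1/2}\right\}.\tag{1}$$
- Theorem 2 assumes bounded degree, bounded potentials and Gaussian noise of fixed variance. With high probability it solves the counts within distance $d$ of a parametric count, provided each label gets a constant fraction of the pixels. The expected time is $\mathrm{poly}(N)\exp(O((d^4/N)^{1/3}))$. This covers pixel and voxel grids at arbitrarily weak fixed noise. Theorem 3 is an analogue for edge counts.
- Theorems 4 and 5 are lower bounds for uniform noise and unbounded degree. The threshold $m^{-1/2}$ cannot be raised by a power of $m$ unless NP $\subseteq$ BPP. Under randomized Gap-ETH, time $2^{o(\tau)}\mathrm{poly}(N)$ is impossible when both counts are prescribed.

Our cover describes a labeling by the mistakes that a sequential predictor makes on it. This device comes from online learning [15, 16], where prediction with lists has also been studied [17]. Our contribution is its analysis under noise: a prediction with two guesses fails at small cost only when two near ties coincide.

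### 1.1 Organization

Section 2 sets up the problem. Section 3 gives the algorithm, and Section 4 applies it to counts near the parametric ones. Section 5 states the lower bounds, and Section 6 discusses what remains open. The two appendices contain the count of cells and the reductions.

## 2 Preliminaries and Setup

**Energy Minimization** Let $G=(V,E)$ be a simple graph with $N$ vertices, called pixels, and $m$ edges. The label set is $[k]=\{0,\dots,k-1\}$, where $k\ge2$ is a constant. The energy of $\mathbf x\in[k]^V$ is

$$H(\mathbf x)=\sum_{v\in V}\big(\phi_v(x_v)+\xi_{v,x_v}\big)+\sum_{(v,w)\in E}\phi_{vw}(x_v,x_w).$$

The graph and the potentials $\phi$ are chosen first, and arbitrarily. The noise variables $\xi_{v,a}$ with $a\ge1$ are then drawn independently, each with a density bounded by $\rho$. We set $\xi_{v,0}=0$. The algorithm sees $H$ and must minimize $H$ itself. Running times count arithmetic operations.

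**Definition 1 (submodular energy).** *$H$ is submodular if every edge satisfies*
$$\phi_{vw}(a,b)+\phi_{vw}(a',b')\le\phi_{vw}(a,b')+\phi_{vw}(a',b)\qquad\text{for }a<a',\ b<b'.$$

We assume this throughout. Such an energy is minimized by one graph cut, also when the labels of some pixels are pinned [18].

**Definition 2 (constraint).** *Let $\mathrm{count}(\mathbf x,a)$ be the number of pixels with label $a$. The vector of these numbers is the* label count *of $\mathbf x$. The* edge count *$b(\mathbf x)$ is the number of edges whose ends have different labels. A* constraint *$\mathcal R$ is a nonempty set of labelings obtained by prescribing the label count, the edge count, or both.*

For $k=2$ we identify a label count with the number of ones.

**Parametric maxflow** For multipliers $\lambda=(\lambda_0,\dots,\lambda_{k-1},\mu)$, let
$$H^\lambda(\mathbf x)=H(\mathbf x)+\sum_a\lambda_a\,\mathrm{count}(\mathbf x,a)+\mu\,b(\mathbf x).$$
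A label count is *parametric* if it belongs to a minimizer of some $H^\lambda$ with $\mu=0$.

Fix a bound $U$. Call $\lambda$ *admissible* if $|\lambda_a|\le U$ for all $a$ and $0\le\mu\le U$, with $\mu=0$ unless $k=2$. For admissible $\lambda$, the energy $H^\lambda$ is submodular.

**Definition 3 (gap).** *The gap of a constraint $\mathcal R$ is*
$$\min_\lambda\Big[\min_{\mathbf x\in\mathcal R}H^\lambda(\mathbf x)-\min_{\mathbf x}H^\lambda(\mathbf x)\Big],$$
*where $\lambda$ ranges over the admissible multipliers that vanish on the statistics not prescribed by $\mathcal R$.*

This is the Lagrangian duality gap with multipliers bounded by $U$. For each such $\lambda$, the difference $H^\lambda-H$ is constant on $\mathcal R$.

**Definition 4 (cell).** *A* pattern *on an edge is a pair of labels for its ends. Given a list $L_e$ of one or two patterns for every edge $e$, the set $Q=\{\mathbf x:\mathbf x_e\in L_e\text{ for all }e\}$ is a* cell.

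A cell may contain exponentially many labelings, but it is easy to optimize over.

**Lemma 1.** *In polynomial time one can find, for every pair of a label count and an edge count that occurs in a cell $Q$, a labeling in $Q$ of least energy with these counts.*

*Proof.* Call an edge *tying* if its list has two patterns that differ at both ends. On any other edge, one end has the same label in all patterns of the list. The condition $\mathbf x_e\in L_e$ then splits into a condition on each end. On $Q$, the edge's contributions to $H$ and to $b$ depend only on its other end.

Call the components of $(V,\text{tying edges})$ *pieces*. The label of one pixel determines its whole piece, so a piece has at most $k$ allowed labelings. Hence $Q$ is a product over the pieces, and the energy and both counts are sums over the pieces. Merge the pieces one at a time, as in [7], keeping the cheapest partial labeling for each value of the counts. The table has at most $(N+1)^k(m+1)$ entries. ∎

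## 3 Exact Algorithm for Small Gaps

**Theorem 1.** *There is a deterministic algorithm that, given a submodular energy $H$ and the numbers $\Gamma,\rho,U$, outputs an optimal labeling for every constraint of gap at most $\Gamma$. Its expected running time is $\mathrm{poly}(N,\rho U)\,e^{O(\tau)}$, with $\tau$ as in (1).*

The output is correct for every value of the noise. When $\rho U$ is polynomially bounded, the expected time is polynomial for $\Gamma=O(\log^{3/2}N/(\rho\sqrt m))$.

The main procedure works with one energy $F=H^\lambda$. For a partial labeling $\pi$, let $M(\pi)$ be the minimum of $F$ over the labelings that agree with $\pi$. If a pattern $p$ on an edge $e$ is compatible with $\pi$, let $\pi+(e,p)$ be their union. Let $L(\pi,e)$ consist of the two compatible patterns with the smallest values of $M(\pi+(e,p))$, with ties broken in a fixed order. If only one pattern is compatible, the list consists of that pattern.

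The procedure scans the edges in a fixed order $e_1,\dots,e_m$. At each edge it predicts that the sought labeling uses a pattern from $L(\pi,e)$. It pins the edge only in the branches where this prediction is wrong.

**Cover**$(i,\pi)$

- Global inputs: $F$ and $\Gamma$. The first call is Cover$(1,\emptyset)$.

1. **if** $i>m$, output the cell with the current lists and return.
2. Set $L_{e_i}=L(\pi,e_i)$ and call Cover$(i+1,\pi)$.
3. **for** every compatible pattern $p\notin L(\pi,e_i)$ with $M(\pi+(e_i,p))\le M(\emptyset)+\Gamma$, set $L_{e_i}=\{p\}$ and call Cover$(i+1,\pi+(e_i,p))$.

A branch taken in step 3 is a *mistake*. The lists recorded in step 2 are not imposed on later graph cuts. This is essential to the analysis, since these lists depend on the noise.

There is also a *vertex version* of Cover. It scans pixels in place of edges and predicts only the one cheapest label. Each of its outputs is a single labeling.

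**Lemma 2.** *Let $\lambda$ be fixed independently of the noise.*

1. *In either version, every $\mathbf x$ with $F(\mathbf x)\le\min F+\Gamma$ belongs to some output.*
2. *The expected number of outputs of Cover is at most $\exp\big(2k^2(m\rho^2\Gamma^2)^{1/3}\big)$.*
3. *For the vertex version it is at most $\exp\big(2k(N\rho\Gamma)^{1/2}\big)$.*

The proof is in Appendix I. The best multiplier for a constraint does depend on the noise, so we search a fixed net of multipliers.

**Cover and Merge**

- Inputs: $H,\Gamma,\rho,U$.

1. Replace $\Gamma$ by $\max\{\Gamma,1/(\rho N)\}$.
2. Take a grid of admissible multipliers that comes within $\Gamma/(2(N+m))$ of every admissible multiplier in the maximum norm.
3. For each grid point $\lambda'$, run Cover on $H^{\lambda'}$ with threshold $2\Gamma$. Use the version that corresponds to the smaller term of (1).
4. Apply Lemma 1 to every cell, or evaluate every single labeling.

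- Output: for each constraint, the labeling of least energy found in it.

*Proof of Theorem 1.* Let $\mathbf x^*$ be optimal for a constraint of gap at most $\Gamma$. Then $H^\lambda(\mathbf x^*)\le\min H^\lambda+\Gamma$ for some admissible $\lambda$. The nearest grid point $\lambda'$ satisfies $|H^\lambda-H^{\lambda'}|\le\Gamma/2$ everywhere, so $H^{\lambda'}(\mathbf x^*)\le\min H^{\lambda'}+2\Gamma$. By Lemma 2, some output of step 3 contains $\mathbf x^*$. Step 4 then finds a labeling with the same counts and no larger energy.

If step 1 changes $\Gamma$, then $\tau\le1$ afterwards. The grid has $\mathrm{poly}(N,\rho U)$ points. Every call of Cover leads to at least one output, so the work is polynomial per output. Lemma 2 and linearity of expectation give the running time. ∎

## 4 Counts Near the Parametric Counts

We now measure closeness in pixels. We first show that noise is needed.

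**Proposition 1.** *Without noise, minimization under an odd label count is NP-hard for two-label submodular energies of maximum degree 4 with bounded potentials, even if every even count is parametric.*

*Proof.* Given a cubic graph $G_0$ with $\ell$ edges, it is NP-hard to decide whether some $q$ vertices span at least $r$ edges. Indeed, this includes minimum bisection of cubic graphs [19].

Create a node for each vertex and each edge of $G_0$, and a directed path $s\to p_1\to\dots\to p_\ell$ of heavy arcs. Add heavy arcs from each edge node to its two vertex nodes, and an arc of weight 1 from $p_j$ to the $j$-th edge node. Heavy means weight $\ell+1$. An arc $u\to v$ contributes its weight times $x_u(1-x_v)$. Give every node $v\ne s$ a twin pixel $v'$, joined to it by a heavy term $|x_v-x_{v'}|$.

Number the nodes so that arcs point to smaller numbers and $s$ is last. Each pixel of node $j$ pays $j/N^2$ for label 1. These payments sum to less than 1. With the price $-(j+\frac12)/N^2$ on label 1, the first $j$ nodes and their twins uniquely minimize the unary terms and pay no pairwise term. So every even count is parametric.

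Consider the count $1+2(\ell+q+r)$. A labeling that pays no heavy term contains $s$, by parity, and hence contains the whole path. It also contains exactly $q+r$ vertex and edge nodes, including both ends of each chosen edge. Its energy is below $\ell-r+1$ exactly when at least $r$ of these are edge nodes. Such a labeling exists if and only if some $q$ vertices span at least $r$ edges. Finally, rescale the potentials to make them bounded. ∎

For the rest of this section, $G$ has maximum degree at most $\Delta$, all potentials have absolute value at most $A$, and the noise variables are Gaussian with mean 0 and variance $\sigma^2>0$. The numbers $\Delta,A,\sigma$ and $\delta>0$ are arbitrary constants, and implicit constants may depend on them.

**Theorem 2.** *For every $d\ge1$ there is an algorithm with expected running time*
$$\mathrm{poly}(N)\exp\big(O((d^4/N)^{1/3})\big)\tag{2}$$
*and the following property. With probability $1-O(1/N)$, it outputs an optimal labeling for every label count $C$ that satisfies $\min_aC_a\ge\delta N$ and lies within $\ell_1$ distance $d$ of a parametric count.*

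The time is polynomial for $d=O(N^{1/4}\log^{3/4}N)$. The proof corrects the count by changing many nearly indifferent pixels, in the spirit of [12].

*Proof.* We may assume that $N$ is large and that $d/N$ is below a small constant, since otherwise exha\-ustive search meets (2). Put $\eta=K(d+\log N)/N\le1$ for a large constant $K$. We show that all the counts in question have gap at most $3d\eta$, for a constant $U$. As $m=O(N)$, Theorem 1 then gives (2).

*The multipliers are bounded.* Let $\mathbf y$ minimize $H^\lambda$, with $\mu=0$, and let its count be within $d$ of $C$. We may normalize $\lambda_0=0$. Each label occurs at least $\delta N/2$ times in $\mathbf y$.

Choose a constant $R$ with $\Pr[\max_a|\xi_{v,a}|>R]\le\delta/4$. With probability $1-e^{-\Omega(N)}$, fewer than $\delta N/2$ pixels exceed this bound. Each label $a$ then occurs in $\mathbf y$ at a pixel that obeys the bound. Changing that pixel to label $b$ cannot decrease $H^\lambda$, so
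$$\lambda_a-\lambda_b\le U:=2R+2A(1+\Delta).$$
Thus $\lambda$ is admissible.

*Many pixels are nearly indifferent.* Fix a set $W$ of $\Omega(N)$ pixels with disjoint closed neighborhoods. Call $v\in W$ *shielded* if $\xi_{w,a}>U+2A(1+\Delta)$ for all neighbors $w$ of $v$ and all $a\ge1$. These neighbors must have label 0 in $\mathbf y$. Hence $y_v$ minimizes
$$z_v^\lambda(a)=\lambda_a+\xi_{v,a}+\phi_v(a)+\sum_{w\sim v}\phi_{vw}(a,0).$$

Let $\lambda'$ range over an $\eta$-net of the normalized multipliers, in the maximum norm. For labels $a\ne b$, call $v$ *ready* for $(a,b,\lambda')$ if it is shielded and
$$z_v^{\lambda'}(b)-z_v^{\lambda'}(a)\in[3\eta,4\eta],\qquad z_v^{\lambda'}(c)-z_v^{\lambda'}(a)\in[3,4]\quad\text{for }c\ne a,b.$$
These $k-1$ differences form a Gaussian vector with bounded mean and a fixed nonsingular covariance. The vector is independent of shielding, and shielding has probability bounded below by a positive constant. So $v$ is ready with probability $\Omega(\eta)$, independently over $v\in W$.

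There are $O(N^{k-1})$ triples $(a,b,\lambda')$. If $K$ is large, the Chernoff bound shows that with probability $1-O(1/N)$ every triple has at least $d$ ready pixels.

*Correcting the count.* Take the net point $\lambda'$ nearest to $\lambda$. Passing from $\lambda'$ to $\lambda$ changes each difference by at most $2\eta$. A ready pixel therefore has label $a$ in $\mathbf y$, and changing it to $b$ raises $H^\lambda$ by at most $6\eta$.

At most $d/2$ such changes, at distinct pixels, turn the count of $\mathbf y$ into $C$. The pixels are nonadjacent, so the costs add up to at most $3d\eta$. ∎

The same argument applies to the edge counting problem of [7].

**Theorem 3.** *Suppose in addition that $k=2$ and that at least $\delta N$ pixels have positive even degree, as in a grid. Fix a constant $U$. There is an algorithm with expected time (2) and the following property, which holds with probability $1-O(1/N)$. Whenever $\mathbf y$ minimizes $H+\mu b$ for some $\mu\in[0,U]$, the algorithm outputs an optimal labeling for every edge count $B$ with*
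$$|B-b(\mathbf y)|\le d,\qquad B\equiv b(\mathbf y)\pmod 2.$$

*Proof.* Take $\eta$ as before, and choose $W$ among the pixels of positive even degree. A neighbor $w$ is forced to label 0 if $\xi_{w,1}>2A(1+\Delta)+U\Delta$. It is forced to label 1 if $-\xi_{w,1}$ exceeds this number.

For each sign $s=\pm1$, shield a pixel $v$ of degree $2r$ by forcing $r+s$ specified neighbors to 0 and the others to 1. Changing $v$ from 0 to 1 then changes $b$ by $2s$. It changes $H+\mu b$ by $\xi_{v,1}+2s\mu$ plus a bounded constant.

Call a shielded $v$ ready for $(s,\mu')$ if this cost lies in $[3\eta,4\eta]$ at the point $\mu'$ of an $\eta$-net of $[0,U]$. As before, with probability $1-O(1/N)$ each pair $(s,\mu')$ has at least $d$ ready pixels. When $|\mu-\mu'|\le\eta$, the cost lies in $[\eta,6\eta]$, so $y_v=0$. Hence $B$ has gap at most $3d\eta$, and Theorem 1 applies. ∎

Taking $\mu=0$ gives boundaries longer than that of the unconstrained optimum. Nonnegative multipliers cannot reach these.

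## 5 Lower Bounds

In this section $k=2$, the potentials have absolute value at most 2, and the variables $\xi_v=\xi_{v,1}$ are uniform on $[0,1]$. Thus $\rho=1$. An algorithm may be randomized, and it reads binary digits of the noise on demand.

An algorithm *succeeds up to gap $\Gamma$* for a type of constraint if, for all graphs and potentials, with probability at least $2/3$ it solves every constraint of that type whose gap is at most $\Gamma$. Our instances bound the gap using $\lambda=0$, so the value of $U$ does not matter.

**Theorem 4.** *Let $\varepsilon>0$. Unless* NP $\subseteq$ BPP, *no polynomial-time algorithm succeeds for label counts up to gap $m^{-1/2+\varepsilon}$, even on graphs with $m\le N$.*

The randomized Gap-ETH [20, 21] states that there is a constant $\delta>0$ with the following property. Randomized algorithms need time $2^{\Omega(n)}$ to distinguish satisfiable 3-CNF formulas, with $n$ variables and $O(n)$ clauses, from those in which every assignment violates a $\delta$ fraction of the clauses.

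**Theorem 5.** *Let $0<\alpha\le1$. Under randomized Gap-ETH, no algorithm with running time $2^{o(\tau)}\mathrm{poly}(N)$ succeeds up to gap $\Gamma$ for constraints that prescribe both counts. This holds even when $m\le N$ and both $\tau$ and $(m\Gamma^2)^{1/3}$ are $\Theta(N^\alpha)$.*

The proofs are in Appendix II. Both replace each vertex of a hard instance by a large cloud of pixels. The cheapest pixels of a cloud have tiny and predictable costs. Since the graph is chosen before these pixels are known, adjacent clouds are joined completely. This is the source of the factor $\sqrt m$.

## 6 Discussion and Future Work

We have shown that, under noise, exact minimization extends a polynomial distance beyond the counts found by parametric maxflow. The results are theoretical. We have not optimized the polynomial factors, and the constants of Section 4 grow quickly as the noise becomes weak.

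Three questions remain open. First, Theorem 5 uses both counts. For label counts alone, we have located the threshold for polynomial time, but we have not shown that the exponent $1/3$ is optimal. Second, our hard instances use large degrees and the endpoints of the uniform distribution. Bounded degree or Gaussian noise may permit larger gaps, so we do not claim that the distance $N^{1/4}$ is optimal. Third, Lemma 2 does not use submodularity, which is needed only to compute $M(\pi)$. It would be interesting to construct small covers from weaker solvers.

## Appendix I

**Proof of Lemma 2**

*Part 1.* Follow the recursion while keeping $\pi$ in agreement with $\mathbf x$. If $\mathbf x_{e_i}\in L(\pi,e_i)$, take step 2. Otherwise take step 3 with $p=\mathbf x_{e_i}$. That branch exists because
$$M(\pi+(e_i,p))\le F(\mathbf x)\le M(\emptyset)+\Gamma.$$
Every recorded list contains the pattern of $\mathbf x$. The same argument applies to the vertex version.

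*Part 2.* The case $m=0$ is trivial. An output is determined by its sequence of mistakes
$$(i_1,p_1),\dots,(i_t,p_t),\qquad i_1<\dots<i_t.$$
Fix any such sequence of mutually compatible patterns, independently of the noise. Put $\pi_0=\emptyset$ and $\pi_j=\pi_{j-1}+(e_{i_j},p_j)$. For a parameter $\beta>0$, define
$$\gamma_j=M(\pi_j)-M(\pi_{j-1})\ge0,\qquad X_j=\mathbf 1\{p_j\notin L(\pi_{j-1},e_{i_j})\}\,e^{-\beta\gamma_j}.$$
If the sequence occurs, then all the indicators equal 1 and $\sum_j\gamma_j\le\Gamma$. Therefore
$$\Pr[\text{the sequence occurs}]\le e^{\beta\Gamma}\,\mathbb E\prod_{j=1}^tX_j.\tag{3}$$

Let $W_j$ be the set of ends of $e_{i_j}$ that are not pinned by $\pi_{j-1}$. These sets are disjoint. We claim that
$$\mathbb E[X_j\mid\text{all noise outside }W_j]\le k^4\rho^2/\beta^2.\tag{4}$$

Condition on that noise. For each compatible pattern $q$, the value $M_q=M(\pi_{j-1}+(e_{i_j},q))$ has the form $c_q+\langle\xi,\chi_q\rangle$. Here $c_q$ is a constant, $\xi$ is the vector of noise variables on $W_j$, and $\chi_q$ is a 0/1 vector. Distinct compatible patterns have distinct vectors.

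Suppose that $p=p_j$ is not in the list and that $\gamma_j\le s$. Since $M(\pi_{j-1})=\min_qM_q$, the two listed patterns $q,r$ satisfy
$$(M_p-M_q,\ M_p-M_r)\in[0,s]^2.\tag{5}$$
Three distinct 0/1 vectors are never collinear. So the matrix with rows $\chi_p-\chi_q$ and $\chi_p-\chi_r$ has a $2\times2$ minor that is a nonzero integer. Condition further on all variables except the two indexed by this minor. The pair in (5) then has density at most $\rho^2$.

Thus (5) has probability at most $\rho^2s^2$ for each fixed $\{q,r\}$. There are at most $k^4/2$ such pairs. The left side of (4) is consequently at most
$$\int_0^\infty\beta e^{-\beta s}\,\frac{k^4\rho^2s^2}{2}\,ds=\frac{k^4\rho^2}{\beta^2},$$
which proves the claim.

For $j'>j$, the pixels of $W_j$ are pinned in every value compared by $X_{j'}$. Their noise adds the same constant to all these values, so $X_{j'}$ does not depend on it. We can therefore integrate over the noise on $W_1$, then on $W_2$, and so on, applying (4) each time. This gives
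$$\mathbb E\prod_jX_j\le(k^4\rho^2/\beta^2)^t.$$

There are at most $\binom mtk^{2t}$ sequences of length $t$. By (3), the expected number of outputs is at most
$$e^{\beta\Gamma}\sum_{t=0}^m\binom mt\Big(\frac{k^6\rho^2}{\beta^2}\Big)^t\le\exp\Big(\beta\Gamma+\frac{k^6m\rho^2}{\beta^2}\Big).$$
Take $\beta=k^2(m\rho^2/\Gamma)^{1/3}$.

*Part 3.* Define $X_j$ in the same way. A mistake with $\gamma_j\le s$ now requires $M_p-M_q\in[0,s]$ for one of the other labels $q$. This has conditional probability at most $k\rho s$, so the right side of (4) becomes $k\rho/\beta$. There are at most $\binom Ntk^t$ sequences of length $t$, and the resulting bound is $\exp(\beta\Gamma+k^2N\rho/\beta)$. Take $\beta=k(N\rho/\Gamma)^{1/2}$. ∎

## Appendix II

**Proof of Theorem 4**

We reduce from minimum bisection [19]. Let $G_0$ have $t$ vertices, with $t$ even and large. Put
$$w=t^{-8},\qquad\kappa=t^{-10},\qquad h=t^{22},\qquad n=t^c,$$
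where $c\ge\max\{46,23/\varepsilon\}$ is a constant integer.

*The instance.* For each vertex $i$, create two clouds $A_i$ and $B_i$ of $n$ pixels each. A pixel of $A_i$ is *active* if it has label 1, and its price is $\xi_v$. A pixel of $B_i$ is active if it has label 0, and its price is $1-\xi_v$. The prices are independent and uniform on $[0,1]$.

Let $a_i$ and $b_i$ be the numbers of active pixels in $A_i$ and $B_i$. Giving the pixels of $B_i$ the unary term $-x_v$ turns their noise into their price, up to an additive constant. We can thus choose the potentials so that, up to an additive constant,
$$H=\sum_{v\text{ active}}\mathrm{price}(v)-\frac hn\sum_i(a_i+b_i)+\sum_ia_ib_i+\frac wn\sum_{ij\in E(G_0)}(a_ib_j+a_jb_i).$$
Every pairwise term is a positive multiple of $x_u(1-x_v)$, so $H$ is submodular. The number of edges satisfies $n^2\le m\le t^2n^2$.

To obtain $m\le N$, add $m$ isolated pixels, each with energy $(1+\xi_v)x_v$. We prescribe $tn$ ones.

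*The noise.* Let $\xi_{(j)}$ be the $j$-th smallest price in a cloud. By the Chernoff bound, with probability $1-o(1)$ we have
$$|n\xi_{(j)}-j|=O(\sqrt j\log n)$$
for all clouds and all $j$. Sum over $j$, and use $a^{3/2}\le(a^2+h^2)/\sqrt h$. For large $t$, the sum $T(a)$ of the $a$ smallest prices then satisfies
$$|nT(a)-a^2/2|\le\kappa(a^2+h^2)\qquad(0\le a\le n).\tag{6}$$
Assume (6), and put $\tilde H=(n/h^2)H+t/2$.

*Bounds on the energy.* The unary terms of each cloud contribute at least $-1$ to $\tilde H$. So if some $a_ib_i>0$, or some added pixel has label 1, then $\tilde H\ge n/h^2-2t>1$.

For every other labeling, write
$$(a_i-b_i)/h=s_i(1+r_i),\qquad s_i=\pm1,\quad r_i\ge-1.$$
By (6), the two clouds of $i$, together with the constant $1/2$, contribute at least
$$\tfrac12r_i^2-\kappa\big((1+r_i)^2+1\big)\ge\tfrac14r_i^2-3\kappa.$$
Hence
$$\tilde H\ge\frac14\sum_ir_i^2-3\kappa t+w\sum_{ij\in E(G_0):\,s_i\ne s_j}(1+r_i)(1+r_j).\tag{7}$$

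Let $c^*\le t^2/4$ be the size of a minimum bisection. Activate the $h$ cheapest pixels of $A_i$ on one side of it, and the $h$ cheapest pixels of $B_i$ on the other. This labeling has $tn$ ones and satisfies $\tilde H\le wc^*+2\kappa t<1$.

Since $\tilde H\ge-3\kappa t$ everywhere, the gap of the prescribed count is at most
$$\frac{h^2}{n}(wc^*+5\kappa t)\le\frac{h^2}n\le\frac{t^{45}}{\sqrt m}\le m^{-1/2+\varepsilon}.$$

*Decoding.* An optimal labeling with $tn$ ones has $\tilde H\le wc^*+2\kappa t$, so (7) applies to it. It follows that $r_i^2/4\le wc^*+5\kappa t\le t^{-6}$, that is, $|r_i|\le2t^{-3}$.

The count gives $\sum_is_i(1+r_i)=0$. The integer $\sum_is_i$ therefore has absolute value below 1, and $s$ is a bisection. By (7) again, its cut size $c(s)$ satisfies
$$c(s)(1-2t^{-3})^2\le c^*+5/t.$$
As $c(s)\le t^2/4$, this gives $c(s)<c^*+1$.

A successful algorithm would thus find a minimum bisection with probability at least $2/3-o(1)$ in polynomial time. ∎

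**Proof of Theorem 5**

Apply the linear-size reductions of [22] to Gap-ETH. They give constants $\Delta\ge2$ and $0<\delta<1$ with the following property. For $t$-vertex graphs $G_0$ of maximum degree $\Delta$, estimating the independence number to within $\delta t$ needs randomized time $2^{\Omega(t)}$.

*The instance.* Attach pendant vertices so that every original vertex has degree exactly $\Delta$. Let $h\ge(200(\Delta+1)/\delta)^2$ be a constant integer, and let $n=h\lceil t^{(1/\alpha-1)/2}\rceil$.

Replace each vertex by a cloud of $n$ pixels and each edge by a complete bipartite graph. Then $m=\Theta(tn^2)$. All pairwise potentials are zero, and a cloud pixel has energy $(\xi_v-h/n)x_v$. Add $m$ isolated pixels with energy $\xi_vx_v$. We now have $m\le N=\Theta(t^{1/\alpha})$.

The edge count of a labeling is the total degree of its ones, minus twice the number of edges between ones. So a labeling with $S$ ones has edge count $\Delta nS$ exactly when its ones lie in the clouds of an independent set of $G_0$. Let $\mathcal R_S$ be the set of these labelings.

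*The optimum.* Put
$$Y_i=\sum_{v\in\text{cloud }i}\max\{0,\,h/n-\xi_v\}.$$
Then
$$\min_S\min_{\mathcal R_S}H=-\max_{I\text{ independent in }G_0}\ \sum_{i\in I}Y_i,\qquad\min H=-\sum_iY_i.\tag{8}$$

Each $Y_i$ has mean $h^2/(2n)$ and standard deviation at most $h^{3/2}/n$. There are at most $(\Delta+1)t$ clouds. By Markov's inequality, with probability at least $0.99$,
$$\sum_i\Big|Y_i-\frac{h^2}{2n}\Big|\le\frac{100(\Delta+1)th^{3/2}}n\le\delta t\,\frac{h^2}{2n}.$$
On this event, the first quantity in (8) determines the independence number to within $\delta t$. That quantity is nonpositive, so the constraint attaining it has gap at most
$$\sum_iY_i\le\Gamma:=\frac{(\Delta+2)th^2}{2n}.$$

For this $\Gamma$ we have $(m\Gamma^2)^{1/3}=\Theta(t)$ and $(N\Gamma)^{1/2}=\Omega(t)$. Hence $\tau=\Theta(t)=\Theta(N^\alpha)$.

Run the supposed algorithm, and take the least energy among its outputs that lie in some $\mathcal R_S$. With probability above $0.6$, this estimates the independence number to within $\delta t$ in time $2^{o(t)}$, a contradiction. ∎
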